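# The Price of Dropping the Pre-activation Factor: Nearly Tight Iteration Bounds for MAC on Wide ReLU Networks with Planar Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

MAC makes KFAC cheap by replacing the activation factor with a rank-1 matrix and the pre-activation gradient factor with the identity. It has been claimed to retain the convergence rate of KFAC on wide two-layer ReLU networks. We show that the second replacement can cost a factor nearly linear in the sample size $n$.

We take inputs in a half-plane of $\mathbb R^2$ with random sign labels. We train the first layer in the lazy regime, where each of the $m$ neurons moves at most $\mathrm{poly}(n)/\sqrt m$. Our lower bound covers every method that updates each neuron from its own gradient statistics and $O(1)$ shared numbers per step, including MAC, FOOF, Eva, LNGD, Adam and Muon. With $O(\log n)$-bit statistics, stochastically rounded residuals and a sufficiently large polynomial width, every such method needs $\Omega(n/\log n)$ iterations to halve the loss of the zero predictor. This holds even if its hyperparameters are retuned at every step using the labels.

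On equispaced inputs, where MAC's rank-1 approximation is exact, KFAC shrinks the residual by a factor $2/3$ per step, and tuned MAC meets our bound up to logarithms. On the same inputs, a label-independent rank-$s$ pre-activation factor gives $\widetilde\Theta(n/s)$ iterations. In exact arithmetic, for Lipschitz update rules and with width and range exponential in $\widetilde O(\sqrt n)$, the answer is $\widetilde\Theta(\sqrt n)$.

## 1 Introduction

KFAC [2] approximates the Fisher information matrix of a layer by $A\otimes P$, where $A$ comes from the activations and $P$ from the pre-activation gradients. Many of its fast variants save work on $P$. FOOF [3] replaces it by the identity, Eva [4] by a rank-1 matrix, and LNGD [5] by a diagonal matrix. MAC, proposed by Seung, Lee and Ko [1], drops $P$ and also reduces $A$ to the damped outer product of the mean activation. These authors analyze a wide two-layer ReLU network and conclude that MAC converges asymptotically as fast as KFAC.

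How fast can such a method be? A large condition number does not settle the question. First, momentum and step-size schedules can beat the rate of a constant step. Second, the preconditioners may change with time and need not commute, so the residual is not a polynomial in one matrix. Third, methods such as Adam are nonlinear in the gradients.

We give a lower bound that handles all three difficulties, in the network of [1] with planar inputs. Each neuron is then active on a prefix or a suffix of the ordered examples. We show that a few numbers per iteration suffice to replay the whole training run one example at a time, from left to right. The replay produces the final output on example $i$ before it reads the label $y_i$. Random labels cannot be predicted, so a run that fits them must have a long record of such numbers.

Our contributions are as follows. All concern random sign labels, planar inputs and the lazy regime.

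- **A nearly linear lower bound.** We define neuron-local methods, a class that contains every optimizer benchmarked in [1] except KFAC (taken without weight decay). With $b\ge\log_2 n$ bits, stochastic rounding and width at least $2^{Cb}$, their squared loss after $T$ iterations is at least $n-O(bT)$ (Theorem 5.1).
- **A lower bound in exact arithmetic.** For Lipschitz rules with polynomial constants and width $n^{CT}$, the loss is at least $n-O(T^2\log n)$ (Theorem 5.2). It follows that the convergence theorem of [1] cannot hold as stated (Remark 5.4).
- **Matching upper bounds.** On equispaced inputs, MAC with a suitable schedule and momentum attains both bounds up to logarithms. A rank-$s$ correction to the identity factor gains a factor $\widetilde\Theta(s)$, and KFAC converges in $O(\log n)$ iterations (Theorem 5.5).
- **The source of the gap.** These inputs can be tightly concentrated around their mean, and MAC's approximation of $A$ is exact on them (Proposition 4.2). The whole gap comes from $P$.

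## 2 Related Work

Zhang, Martens and Grosse [6] prove linear convergence of KFAC on wide two-layer ReLU networks. Our Theorem 5.5(a) is their calculation, repeated with rounding errors so that the comparison is made in one model. Karakida and Osawa [7] show that several approximations, including the unit-wise one, match exact natural gradient at infinite width. Their unit-wise result requires input dimension at least $n$, or a frozen first layer. Our lower bound covers unit-wise natural gradient on a trained first layer with two inputs. Benzing [3] gives empirical evidence that $P$ can be dropped.

The closest separation we know is due to Zhang et al. [8]. For two-layer *linear* networks, they show that preconditioning with $A$ alone is slowed by the teacher's condition number, while a stylized KFAC is not. Their lower bound is for a fixed step size. Poor conditioning of univariate ReLU features, and its effect on gradient descent, is studied in [9, 10]. We know of no earlier separation of KFAC from its variants that allows arbitrary adaptive hyperparameters or nonlinear update rules.

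Oracle lower bounds for quadratics [11, 12] hide the matrix from the algorithm. Here the inputs and the initialization are known to every neuron. Musco, Musco and Sidford [13] bound the degree of polynomials that remain accurate near the eigenvalues of a matrix. They note that this is not a lower bound for the finite-precision algorithms themselves. Theorem 5.1 bounds algorithms directly, in our rounding model. Limited precision is also used in the lower bounds discussed in [9], where the gradient carries almost no information about the target. In our equispaced example, one gradient reveals every label.

We borrow several standard ideas. Neurons near a kink are controlled as in Du et al. [14]. The replay is a nonlinear version of the shooting recurrences for semiseparable matrices [15], and the final count is an Occam argument [16]. The upper bounds combine removal of outlying eigenvalues [17] with heavy-ball momentum [18].

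## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and assume $n\ge4$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\odot$ for the entrywise product and $M^+$ for the pseudoinverse. Eigenvalues are listed in decreasing order, with $\lambda_j=0$ beyond the dimension. The symbol $[v]_\delta$ denotes truncation of each entry of $v$ toward zero to the grid $\delta\mathbb Z$. The letter $C$ denotes an absolute constant that may change between occurrences, and tildes in $\widetilde O,\widetilde\Theta$ hide powers of $\log n$.

### 3.2 Setup for Architecture and Training

As in [1], the network output on input $x_i$ is
$$u_i(W)=\frac1{\sqrt m}\sum_{r=1}^m q_r\max\{w_r^\top x_i,0\}.$$
The variables $w_r^0\sim\mathcal N(0,I)$ and $q_r\sim\mathrm{Unif}(-1,1)$ are independent. Only the matrix $W$, with rows $w_r^\top$, is trained. The residual is $e=u(W)-y$ and the loss is $\mathcal L(W)=\|e\|^2$. We write $w_r=w_r^0+d_r/\sqrt m$.

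**Assumption 3.1.** The inputs are $x_i=(\cos\alpha_i,\sin\alpha_i)^\top$ with $-\pi/2<\alpha_1<\dots<\alpha_n<\pi/2$. The labels are independent uniform signs, independent of the initialization.

This is a special case of the data assumption in [1]. It describes a scalar input with a bias, normalized to unit length. The zero predictor has loss $n$.

Let $\mathcal I_r(W)=\{i:w_r^\top x_i\ge0\}$ be the active set of neuron $r$, and let $\mathcal I_r=\mathcal I_r(W_0)$. The function $w_{r,1}+w_{r,2}\tan\alpha$ is monotone in $\alpha$, so every active set is a prefix or a suffix of $[n]$.

Let $X\in\mathbb R^{n\times2}$ have rows $x_i^\top$, and let $\bar x$ be the mean input. Define $S\in\mathbb R^{n\times m}$ by $S_{ir}=q_r\mathbf 1[i\in\mathcal I_r(W)]/\sqrt m$. The gradient of $\mathcal L/2$ and the two Kronecker factors are
$$G=S^\top\mathrm{diag}(e)X,\qquad A=\tfrac1nX^\top X,\qquad P=S^\top S.$$
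The two updates to be compared are
$$\text{KFAC: }\ W\leftarrow W-\eta P^+GA^{-1},\qquad\quad \text{MAC: }\ W\leftarrow W-\eta\,G(\bar x\bar x^\top+\rho I)^{-1}.$$

## 4 Neuron-Local Curvature Approximations

### 4.1 The Class of Methods

Row $r$ of $G$ is $q_r/\sqrt m$ times the sum of $e_ix_i^\top$ over the active set of neuron $r$. The cheap approximations of $P$ are built from sums of the same kind.

**Definition 4.1 (Neuron-local method).** A method with $p\ge1$ channels and range $R\ge2$ performs four steps at each iteration $k=0,1,\dots$

1. Example $i$ forms a message $\mu_i^k=\Psi_{i,k}(e_i^k)\in[-R,R]^p$ from its residual.
2. Neuron $r$ receives the sum $\sigma_r^k=\sum_{i\in\mathcal I_r(W_k)}\mu_i^k$.
3. A controller broadcasts a vector $c^k\in[-R,R]^p$. This may be any function of the inputs, the labels, the initialization and the entire run so far.
4. Neuron $r$ sets $d_r^{k+1}=\Phi_{r,k}(\sigma_r^0,\dots,\sigma_r^k;c^0,\dots,c^k)$, where $\|\Phi_{r,k}\|\le R$.

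The maps $\Psi$ and $\Phi$ may depend on the inputs, the initialization and an independent random seed, but not on the labels.

The bound on $\Phi$ is the lazy-regime assumption: each neuron stays within $R/\sqrt m$ of its initial value. Neurons have unlimited memory and computing power. Adaptive step sizes, momentum and damping can all be broadcast. For mini-batches, examples outside the batch send zero.

**Table 1.** Neuron-local methods, without weight decay and with learning rates scaled to respect the range. Here $p=O(1)$, except that $p=O(s)$ in the last row.

| Method | Message | Broadcast, besides hyperparameters |
|---|---|---|
| SGD, momentum, Adam [19] | $e_ix_i$ | none |
| MAC, FOOF | $e_ix_i$ | none |
| Muon [20] | $e_ix_i$ | the $2\times2$ orthogonalizing matrix |
| Eva | $e_ix_i,\ e_i$ | the Sherman–Morrison coefficient |
| SMAC [1], LNGD | $e_ix_i,\ e_i^2,\ 1$ | a $2\times2$ factor and a normalizer |
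| Unit-wise natural gradient | $e_ix_i,\ x_ix_i^\top$ | none |
| $P^{-1}$ replaced by $I+UDU^\top$, with label-independent $U\in\mathbb R^{m\times s}$ and $D$ | $e_ix_i$ | $U^\top G$ |

### 4.2 Two Models of Arithmetic

**Precision $b$.** Let $b\ge1$ be an integer and $h=2^{-b}$. In step 1, the residual is replaced by its stochastic rounding $h\lfloor e_i^k/h+\xi_i^k\rfloor$, where the $\xi_i^k$ are fresh uniform variables on $[0,1)$. Messages and broadcasts have entries in $h\mathbb Z$. All other operations may be exact, and $\Psi,\Phi$ need not be continuous.

**Exact arithmetic with constant $L\ge1$.** Nothing is rounded. Instead we require
$$\|\Psi(e)-\Psi(e')\|_\infty\le L|e-e'|,\qquad \|\Phi(\sigma;c)-\Phi(\sigma';c')\|\le L\|\sigma-\sigma'\|_\infty+R\|c-c'\|_\infty .$$
The controller remains arbitrary.

### 4.3 Inputs on Which the Rank-1 Approximation Is Exact

For $1/n\le\epsilon\le1/2$, the *equispaced arc* has angles $\alpha_i=(2i-n-1)\epsilon/n$. Every input is within $2\epsilon$ of the mean. Small $\epsilon$ therefore gives the mean-dominated situation that motivates MAC.

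**Proposition 4.2.** *On the equispaced arc there is a damping $\rho_*>0$ such that $\bar x\bar x^\top+\rho_*I$ is a multiple of $A$. Moreover, $\|A^{-1}\|\le6n^2$ and $1\le x_i^\top A^{-1}x_i\le5$ for every $i$.*

After rescaling $\eta$, MAC with damping $\rho_*$ is thus the update $W\leftarrow W-\eta GA^{-1}$. It differs from KFAC only in $P$.

## 5 Convergence Analysis

We state the lower bounds first and then show that they are attained. All proofs are in the Appendix.

### 5.1 Lower Bounds

**Theorem 5.1 (Finite precision).** *Under Assumption 3.1, run a neuron-local method in precision $b$. Let $1\le T\le n$ and $m\ge n^{11}R^44^b$. With probability at least $1-3/n$,*
$$\min_{k\le T}\mathcal L(W_k)\ \ge\ n-CpT\big(b+\log(nR)\big).$$

For $p=O(1)$, $b=O(\log n)$ and polynomial $R$, the required width is polynomial. Reaching loss $n/2$ then takes $\Omega(n/\log n)$ iterations, on every input set allowed by Assumption 3.1.

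**Theorem 5.2 (Exact arithmetic).** *Under Assumption 3.1, run a neuron-local method in exact arithmetic with constant $L$. Let $1\le T\le n$ and $m\ge R^6(nL)^{10T}$. With probability at least $1-2/n$,*
$$\min_{k\le T}\mathcal L(W_k)\ \ge\ n-CpT\big(T\log(nL)+\log R\big).$$

For MAC and other preconditioners on the activation side, bounded coefficients already imply the range and Lipschitz conditions.

**Corollary 5.3.** *Under Assumption 3.1, let $1\le T\le n$ and consider*
$$W_{k+1}=W_k-G_kM_k+\beta_k(W_k-W_{k-1}),\qquad W_{-1}=W_0.$$
*The matrices $M_k\in\mathbb R^{2\times2}$ and the scalars $\beta_k\in[-1,1]$ may be any functions of the data and the run so far. Each of the following holds with probability at least $1-3/n$.*

*(a) Work in precision $b\ge\log_2n$, with the messages $e_ix_i$ and the coefficients truncated to the grid and clipped to $[-2^b,2^b]$. If $m\ge2^{Cb}$, then $\min_{k\le T}\mathcal L(W_k)\ge n-CbT$.*

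*(b) Work in exact arithmetic without clipping, and let the entries of $M_k$ be at most $n^a$ in absolute value, where $a\ge1$. If $m\ge n^{C_aT}$, then $\min_{k\le T}\mathcal L(W_k)\ge n-C_aT^2\log n$. Here $C_a$ depends only on $a$.*

**Remark 5.4.** The convergence theorem of [1] takes $\eta=O(\rho/(\lambda_{\max}(X^\top X)\lambda_\Gamma))$, where $\lambda_\Gamma$ is the least eigenvalue of the limiting Gram matrix. For all sufficiently large widths, it asserts the contraction factor
$$1-\frac{\eta\lambda_\Gamma\lambda_{\min}(X^\top X)}{2(\|\bar x\|^2+\rho)}.$$
Take the arc with $\epsilon=1/2$, take $\rho=1$, and fix any positive constant in the choice of $\eta$. The matrix $X^\top X$ has bounded condition number, so this factor is $1-\Omega(1)$. The proof of Lemma C.1, applied to expected masses, gives $\lambda_\Gamma=\Omega(1/n)$ and hence $\eta=O(1)$. For large $n$, Corollary 5.3(b) contradicts the asserted rate.

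The proof in [1] bounds the least eigenvalue of $X(\bar x\bar x^\top+\rho I)^{-1}X^\top$ from below using $\lambda_{\min}(X^\top X)$. That $n\times n$ matrix is singular whenever $n$ exceeds the input dimension.

### 5.2 Matching Upper Bounds

**Theorem 5.5.** *There is an absolute constant $C_0$ with the following property. Take the equispaced arc and an integer $2\le K\le\sqrt n$. Let $m\ge n^{C_0K}$, and work either in exact arithmetic or in precision $b\ge C_0K\log_2n$. With probability at least $1-3/n$ over the initialization, the following hold for every $y\in\{\pm1\}^n$.*

*(a) KFAC with $\eta=1/3$ satisfies $\|e^k\|\le(2/3)^k\|e^0\|+1/n$ for all $k\le n^2$, and $\|e^0\|\le 2n$.*

*(b) MAC with damping $\rho_*$, a periodic learning rate and one momentum step per period reaches $\mathcal L\le1$ within $C(n/K)\log n$ iterations. It is neuron-local with $p=2$, $R\le n^{CK}$ and, in exact arithmetic, $L\le n^C$.*

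*(c) For $1\le s<n$, there is a label-independent matrix $N\succ0$ with $\mathrm{rank}(N-I)\le s$ such that the step $-\eta NGA^{-1}$ with momentum reaches $\mathcal L\le1$ within $C(n/s)\log n$ iterations. This method is neuron-local with $p=2s$ and $R\le n^C$.*

Parts (a) and (c) need only $K=2$, and hence $O(\log n)$ bits. In finite precision, all three methods form $G$ from the same truncated messages.

**Table 2.** Iteration counts on the equispaced arc, at widths meeting the conditions above. In finite precision, $R\le2^{O(b)}$. In exact arithmetic, $L\le n^{O(1)}$ and $R\le n^{O(\sqrt n)}$.

| Pre-activation factor | Precision | Needed for $\mathcal L\le n/2$ | Sufficient for $\mathcal L\le1$ |
|---|---|---|---|
| Identity (MAC) | $C\log n$ | $\Omega(n/\log n)$ | $O(n\log n)$ |
| Identity (MAC) | $C\log n\le b\le\sqrt n\log n$ | $\Omega(n/b)$ | $O(n\log^2 n/b)$ |
| Identity (MAC) | exact | $\Omega(\sqrt n/\log n)$ | $O(\sqrt n\log n)$ |
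| Identity plus label-independent rank $s$ | $C\log n$ | $\Omega(n/(s\log n))$ | $O(n\log n/s)$ |
| Full (KFAC) | $C\log n$ | – | $O(\log n)$ |

**Remark 5.6.** On the arc, the rows of one gradient contain every prefix sum of the messages. KFAC recovers individual residuals by combining neurons with different active sets. Table 2 shows that a surrogate of the form in the last row of Table 1 needs rank $n/\mathrm{polylog}(n)$ to match it at logarithmic precision.

## 6 Conclusions

On wide two-layer ReLU networks with equispaced planar inputs and random labels, dropping the pre-activation factor raises the iteration count from $O(\log n)$ to $\widetilde\Theta(n)$ at logarithmic precision. In exact arithmetic it rises to $\widetilde\Theta(\sqrt n)$. Within our model, a better activation factor, adaptive damping or a diagonal pre-activation factor can improve on tuned MAC by at most logarithmic factors.

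These results count iterations rather than running time, and they do not conflict with the image classification experiments of [1]. They do not address training outside the lazy regime or typical high-dimensional inputs. Whether Theorem 5.2 holds at polynomial width remains open.

# Appendix

## A Proof of Proposition 4.2

By symmetry, $\bar x$ lies on the first axis and $A=\mathrm{diag}(a_1,a_2)$ with $a_1+a_2=1$. For $|\alpha|\le1/2$ we have $\cos^2\alpha\ge3/4$ and $\sin^2\alpha\ge0.9\alpha^2$. Also,
$$\frac1n\sum_i\alpha_i^2=\frac{\epsilon^2(n^2-1)}{3n^2}\ge\frac{\alpha_n^2}{3}.$$
Hence $a_1\ge3/4$ and $0.3\alpha_n^2\le a_2\le1/4$. It follows that $1\le x_i^\top A^{-1}x_i\le4/3+10/3<5$. Since $\alpha_n\ge3/(4n)$, we also get $\|A^{-1}\|\le6n^2$. Finally, $\rho_*=\|\bar x\|^2a_2/(a_1-a_2)$ gives
$$\bar x\bar x^\top+\rho_*I=\frac{\|\bar x\|^2}{a_1-a_2}\,A.\qquad\square$$

## B Proofs of the Lower Bounds

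### B.1 Notations

We condition on the method's random seed throughout. Set
$$\mathcal B=\{r:\min_i|x_i^\top w_r^0|\le R/\sqrt m\},\qquad \gamma=n^2R^2/\sqrt m.$$
The neurons outside $\mathcal B$ are partitioned into the groups
$$\mathcal N_j^+=\{r\notin\mathcal B:\mathcal I_r=\{i:i\ge j\}\},\qquad \mathcal N_j^-=\{r\notin\mathcal B:\mathcal I_r=\{i:i<j\}\},\qquad j\in[n].$$

We compare the true run with a simplified one. Fix the initialization, a mesh $0<\delta\le1$, and maps $\psi_{i,k}:\mathbb R\to(\delta\mathbb Z\cap[-R,R])^p$. Given labels $y$ and vectors $\tilde c^0,\dots,\tilde c^{T-1}\in(\delta\mathbb Z\cap[-R,R])^p$, the *frozen run* starts at $\tilde u^0=u(W_0)$. For $k<T$ it computes
$$\tilde\mu_i^k=\psi_{i,k}(\tilde u_i^k-y_i),\qquad \tilde\sigma_r^k=\sum_{i\in\mathcal I_r}\tilde\mu_i^k,\qquad \tilde d_r^{k+1}=\Phi_{r,k}(\tilde\sigma_r^0,\dots,\tilde\sigma_r^k;\tilde c^0,\dots,\tilde c^k),$$
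$$v_{j,\pm}^{k+1}=\Big[\frac1m\sum_{r\in\mathcal N_j^\pm}q_r\tilde d_r^{k+1}\Big]_\delta,\qquad \tilde u_i^{k+1}=u_i(W_0)+x_i^\top\Big(\sum_{j\le i}v_{j,+}^{k+1}+\sum_{j>i}v_{j,-}^{k+1}\Big).$$
Its *transcript* $\tau$ lists, for each $k<T$, the three vectors
$$\tilde c^k,\qquad \mu_{\rm tot}^k=\sum_{i=1}^n\tilde\mu_i^k,\qquad v_{\rm tot}^{k+1}=\sum_{j=1}^nv_{j,-}^{k+1}.$$

### B.2 Required Lemmas

**Lemma B.1.** *With probability at least $1-1/n$, we have $|\mathcal B|/m\le n^2R/\sqrt m$. On this event, every $W$ with $\max_r\|d_r\|\le R$ satisfies $\mathcal I_r(W)=\mathcal I_r$ for $r\notin\mathcal B$, and*
$$\Big|u_i(W)-u_i(W_0)-\frac1m\sum_{r\notin\mathcal B:\ i\in\mathcal I_r}q_r\,x_i^\top d_r\Big|\le\gamma\qquad\text{for all }i.$$

*Proof.* Each $x_i^\top w_r^0$ is standard normal, so $\Pr(r\in\mathcal B)\le nR/\sqrt m$. Markov's inequality gives the first claim. Pre-activations move by at most $R/\sqrt m$, so no sign changes outside $\mathcal B$. Each neuron in $\mathcal B$ changes the output by at most $R/m$. $\square$

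Each frozen output involves $n$ truncated vectors in $\mathbb R^2$. On the event of Lemma B.1, we therefore have, for $1\le k\le T$,
$$\|u(W_k)-\tilde u^k\|_\infty\le\gamma+2n\delta+\max_{r\notin\mathcal B}\|d_r^k-\tilde d_r^k\|.\tag{1}$$

The next lemma is the main step.

**Lemma B.2 (Replay).** *In a frozen run, the outputs $\tilde u_i^0,\dots,\tilde u_i^T$ are determined by the transcript and $y_1,\dots,y_{i-1}$.*

*Proof.* We show by induction on $i$ that $\tau$ and $y_1,\dots,y_{i-1}$ determine the messages $\tilde\mu_l^k$ for all $l<i$ and all $k<T$. For $i=1$ there is nothing to show.

Suppose the claim holds for $i$, and let $j\le i$. At time $k$, a neuron in $\mathcal N_j^-$ receives $\sum_{l<j}\tilde\mu_l^k$. A neuron in $\mathcal N_j^+$ receives $\mu_{\rm tot}^k-\sum_{l<j}\tilde\mu_l^k$. These sums are determined at every time, and the broadcasts are part of $\tau$. Hence $v_{j,\pm}^k$ is determined for all $j\le i$ and $1\le k\le T$. So is
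$$\tilde u_i^k=u_i(W_0)+x_i^\top\Big(v_{\rm tot}^k+\sum_{j\le i}(v_{j,+}^k-v_{j,-}^k)\Big).$$
The output $\tilde u_i^0$ is fixed, so this proves the lemma for $i$. Once $y_i$ is also given, $\tilde\mu_i^k=\psi_{i,k}(\tilde u_i^k-y_i)$ is determined for all $k<T$. This completes the induction. $\square$

**Lemma B.3.** *Let $1\le T\le n$. With probability at least $1-1/n$ over $y$, the following holds simultaneously for all broadcast sequences $\tilde c$ and all $k\le T$. Every $u\in\mathbb R^n$ with $\|u-\tilde u^k\|_\infty\le1/n$ satisfies*
$$\|u-y\|^2\ge n-13pT\log(3nR/\delta).$$

*Proof.* A transcript has $(2p+2)T\le4pT$ entries, each in $\delta\mathbb Z\cap[-nR,nR]$. So there are at most $N_\tau=(3nR/\delta)^{4pT}$ transcripts.

Fix a transcript $\tau$ and a time $k$. By Lemma B.2, there are functions $a_i=a_i(y_1,\dots,y_{i-1})$ such that $\tilde u^k=a$ in every frozen run with transcript $\tau$. On label prefixes that occur in no such run, set $a_i=0$. For uniformly random $y$,
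$$\mathbb E\Big[\exp\Big(\frac{1-(a_i-y_i)^2}{2}\Big)\,\Big|\,y_1,\dots,y_{i-1}\Big]=\exp(-a_i^2/2)\cosh a_i\le1.$$
Iterating this bound and applying Markov's inequality gives $\Pr(\|a-y\|^2\le n-t)\le\exp(-t/2)$.

Take $t=2\log(2n^2N_\tau)\le12pT\log(3nR/\delta)$. A union bound over the transcripts and the $T+1\le2n$ times shows that, with probability at least $1-1/n$, every frozen output satisfies $\|\tilde u^k-y\|^2\ge n-t$.

Finally, put $z=\min\{\sqrt n,\|\tilde u^k-y\|\}$. Since $\|u-\tilde u^k\|\le n^{-1/2}$,
$$\|u-y\|^2\ge\max\{z-n^{-1/2},0\}^2\ge z^2-2\ge n-t-2.$$
The claim follows from $\log(3nR/\delta)\ge2$. $\square$

### B.3 Proof of Theorem 5.1

Take $\delta=h\,2^{-\lceil\log_2(4n^4)\rceil}$, so that $h\mathbb Z\subset\delta\mathbb Z$. The width assumption gives $\gamma\le h/(2n^3)$, and hence $\gamma+2n\delta\le h/n^3$. Define
$$\psi_{i,k}(e)=\Psi_{i,k}\big(h\lfloor e/h+\xi_i^k\rfloor\big),$$
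using the rounding variables of the true run. The labels are independent of these variables and of the initialization. Lemma B.3 therefore applies after conditioning on both. It covers all broadcast sequences at once, so we may take $\tilde c$ to be the true broadcasts.

Assume the event of Lemma B.1. Suppose the two runs have the same rounded residuals at all times before $k$. Their messages then agree, so $\tilde d_r^k=d_r^k$ for $r\notin\mathcal B$. By (1),
$$\|u(W_k)-\tilde u^k\|_\infty\le h/n^3.\tag{2}$$
For $k=0$ the two outputs are equal.

Both outputs at time $k$ are determined before the variables $\xi_i^k$ are drawn. For real $a,a'$ and uniform $\xi$, we have $\Pr(\lfloor a+\xi\rfloor\ne\lfloor a'+\xi\rfloor)\le|a-a'|$. So the first disagreement occurs at time $k$ with probability at most $n\cdot n^{-3}$. Summing over $k<T\le n$ shows that (2) holds for all $k\le T$, except with probability $1/n$.

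The three failure probabilities sum to at most $3/n$. Lemma B.3 gives the result, since $\log(3nR/\delta)\le C(b+\log(nR))$. $\square$

### B.4 Proof of Theorem 5.2

Take $\delta=R^{-1}(nL)^{-3T}$, $\psi_{i,k}=[\Psi_{i,k}]_\delta$ and $\tilde c^k=[c^k]_\delta$. The width assumption gives $\gamma\le\delta$. Assume the event of Lemma B.1, and let
$$E_k=\max_{j\le k}\|u(W_j)-\tilde u^j\|_\infty,\qquad E_0=0.$$
Up to time $k$, corresponding messages differ entrywise by at most $LE_k+\delta$. For $r\notin\mathcal B$, this gives
$$\|d_r^{k+1}-\tilde d_r^{k+1}\|\le nL(LE_k+\delta)+R\delta.$$
By (1),
$$E_{k+1}\le nL^2E_k+(nL+R+2n+1)\delta\le nL^2E_k+2nL^2R\delta.$$
Thus $E_{k+1}+R\delta\le(nL)^2(E_k+R\delta)$, and so $E_T\le(nL)^{2T}R\delta\le1/n$. Lemma B.3 completes the proof, since $\log(3nR/\delta)\le C(T\log(nL)+\log R)$. $\square$

### B.5 Proof of Corollary 5.3

Use the message $e_ix_i$ and broadcast $(M_k,\beta_k)$, so that $p=5$ suffices. Unrolling the recursion gives, for $k<T$,
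$$d_r^{k+1}=-q_r\sum_{j\le k}\theta_{kj}M_j^\top\sigma_r^j,\qquad \theta_{kj}=\sum_{l=j}^k\beta_{j+1}\cdots\beta_l,\qquad|\theta_{kj}|\le n.\tag{3}$$

(a) Equation (3) gives $\|d_r^{k+1}\|\le3n^34^b$. Apply Theorem 5.1 with $R=3n^34^b$.

(b) The map (3) is $L$-Lipschitz in the sums, with $L=3n^{a+2}$. Since $\mathbb E\|u(W_0)\|^2=n/6$, we have $\|u(W_0)\|\le n$ with probability at least $1-1/n$. On this event,
$$\|e^0\|_\infty\le2n,\qquad\|e^{k+1}\|_\infty\le2n+nL\max_{j\le k}\|e^j\|_\infty .$$
So all residuals up to time $T$ are bounded by $R_0=(2nL)^{T+1}$.

Define $\Psi$ by clipping the message at $R_0$. Define $\Phi$ by (3), after clipping the sums at $nR_0$, the entries of $M_j$ at $n^a$, and $\beta_j$ at $1$. On the event above, none of this clipping changes the run. Both $\Phi$ and its Lipschitz constant in the broadcasts are bounded by $R=n^{C_a}R_0$. Apply Theorem 5.2. $\square$

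## C Proof of Theorem 5.5

### C.1 Notations

Let $S_0$ be the matrix $S$ at initialization. Put
$$\Gamma=S_0S_0^\top,\qquad z_i=A^{-1/2}x_i,\qquad H=\Gamma\odot(XA^{-1}X^\top),\qquad \nu=\frac{\epsilon}{3\pi n}\ge\frac1{10n^2}.$$
For $\mathcal I\subseteq[n]$, define its mass as $\pi_{\mathcal I}=\frac1m\sum_{r:\,\mathcal I_r=\mathcal I}q_r^2$.

The direction of $w_r^0$ is uniform, so each proper nonempty prefix or suffix occurs with probability $\epsilon/(\pi n)$. Its expected mass is $\nu$. The expected mass of $[n]$ is at least $\nu$. By Chebyshev's inequality, all these masses are within $\nu/2$ of their means, except with probability $8n/(m\nu^2)\le1/n$.

We assume this event and the event $\|u(W_0)\|\le n$, which gives $\|e^0\|\le 2n$. We also assume the event of Lemma B.1 for $R=n^{C_1K}$, where $C_1\ge1$ is chosen below. Together they have probability at least $1-3/n$.

Define the linearized residual and an error scale by
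$$\bar e_i(W)=u_i(W_0)-y_i+\frac1m\sum_{r:\,i\in\mathcal I_r}q_r\,x_i^\top d_r,\qquad \omega=R^2(m^{-1/2}+2^{-b}).$$
In exact arithmetic, read $2^{-b}$ as $0$. For fixed $C_1$ and any prescribed $C'$, taking $C_0$ large makes $\omega\le n^{-C'K}$. The constants $C$ in this appendix depend on neither $C_0$ nor $C_1$.

### C.2 Required Lemmas

**Lemma C.1.** *The least eigenvalues of $H$ and $\Gamma$ are at least $\nu/8$, and $\|H\|\le5n$. For $1\le j\le n$,*
$$\lambda_{2j+1}(H)\le60\nu n^2/j^2,\qquad\lambda_{j+1}(\Gamma)\le12\nu n^2/j^2.$$

*Proof.* For $v\in\mathbb R^n$, let $Z_l=\sum_{i\le l}v_iz_i$ and $Z_0=0$. We have
$$v^\top Hv=\sum_{\mathcal I}\pi_{\mathcal I}\Big\|\sum_{i\in\mathcal I}v_iz_i\Big\|^2\ge\frac\nu2\sum_{l=1}^n\|Z_l\|^2\ge\frac\nu8\|v\|^2.$$
The last step uses $v_l^2\le\|Z_l-Z_{l-1}\|^2\le2\|Z_l\|^2+2\|Z_{l-1}\|^2$. Also, $\|H\|\le\mathrm{tr}\,H\le5n$.

Split $[n]$ into $j$ consecutive blocks of length at most $\ell=\lceil n/j\rceil\le2n/j$. Require $Z_l=0$ at the end of each block, which imposes at most $2j$ linear conditions on $v$. Cauchy–Schwarz within each block gives $\sum_l\|Z_l\|^2\le5\ell^2\|v\|^2$. Since $Z_n=0$, each suffix sum is the negative of a prefix sum. Therefore
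$$v^\top Hv\le3\nu\sum_l\|Z_l\|^2\le60\nu(n/j)^2\|v\|^2,$$
and the min-max principle gives the bound for $H$.

For $\Gamma$, repeat the argument with the scalars $z_i=1$. There are then only $j$ conditions, and the factor $5$ disappears. $\square$

For part (c), let $g_1,\dots,g_n$ be orthonormal eigenvectors of $\Gamma$, and define
$$U_j=\frac{S_0^\top g_j}{\sqrt{\lambda_j(\Gamma)}},\qquad D_j=1-\frac{\lambda_{s+1}(\Gamma)}{\lambda_j(\Gamma)},\qquad N=I-\sum_{j\le s}D_jU_jU_j^\top.$$
The $U_j$ are orthonormal and $0\le D_j<1$, so $N\succ0$. The matrix $\Gamma'=S_0NS_0^\top$ has eigenvalues $\min\{\lambda_j(\Gamma),\lambda_{s+1}(\Gamma)\}$. Put $H'=\Gamma'\odot(XA^{-1}X^\top)$. Entrywise multiplication by a positive semidefinite matrix preserves the semidefinite order. Proposition 4.2 and Lemma C.1 therefore give
$$\frac\nu8I\preceq H'\preceq\frac{60\nu n^2}{s^2}I.\tag{4}$$

**Lemma C.2.** *Suppose $\max_r\|d_r\|\le R$, $0<\eta\le1/\nu$, and $\omega$ is at most a sufficiently small fixed power of $1/n$. Then $\|e-\bar e\|\le n^C\omega$. The steps*
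$$-\eta P^+GA^{-1},\qquad-\eta GA^{-1},\qquad-\eta NGA^{-1}$$
*change $\bar e$ by, respectively,*
$$-\eta\,\mathrm{diag}(\|z_i\|^2)\,\bar e,\qquad-\eta H\bar e,\qquad-\eta H'\bar e,$$
*up to an error of norm at most $n^C\omega$. Each step moves every $d_r$ by at most $n^C(\|\bar e\|+1)$.*

*Proof.* Lemma B.1 gives $|e_i-\bar e_i|\le2\gamma\le2n^2\omega$. Also, $|\bar e_i|\le3R$. The computed gradient is $G=S^\top\mu$, where $\mu\in\mathbb R^{n\times2}$ is the matrix of messages. Rounding changes each entry of $\mu$ by at most $2\cdot2^{-b}$, so
$$\|\mu-\mathrm{diag}(\bar e)X\|\le n^C\omega.$$

The matrices $S$ and $S_0$ differ only in the columns indexed by $\mathcal B$. Hence $S_0S^\top$ and $SS^\top$ differ from $\Gamma$ entrywise by at most $n^2R/\sqrt m$. By Lemma C.1, $SS^\top$ is invertible and its inverse has norm at most $16/\nu$. Now use the identities
$$P^+S^\top=S^\top(SS^\top)^{-1},\qquad S_0N=\Big(I-\sum_{j\le s}D_jg_jg_j^\top\Big)S_0.$$
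They show that $S_0P^+S^\top$, $S_0S^\top$ and $S_0NS^\top$ are within $n^CR/\sqrt m$ of $I$, $\Gamma$ and $\Gamma'$, respectively.

A step $\Delta W$ changes $\bar e_i$ by row $i$ of $S_0\Delta W$ times $x_i$. Substituting the estimates above gives the three formulas. Truncating the broadcasts $U_j^\top G$ adds an error of at most $n^C2^{-b}$.

The bound on the movement holds because $\eta$, $\|A^{-1}\|$, $\|(SS^\top)^{-1}\|$ and the entries of $\sqrt m\,S$ and $\sqrt m\,U_j$ are all at most $n^C$. $\square$

**Lemma C.3.** *Let $\zeta=K^2/(70n)$. There is a list of at most $3K$ learning rates $\eta_l\in(0,1/\nu]$ such that $Q=\prod_l(I-\eta_lH)$ has spectrum in $[0,1-\zeta^2]$.*

*Proof.* Put $\bar\lambda=60\nu n^2/K^2$. Take the reciprocals of the following numbers:

- the eigenvalues of $H$ above $\bar\lambda$, of which there are at most $2K$ by Lemma C.1;
- the numbers $\bar\lambda\sin^2(j\pi/K)$ for $1\le j<K$.

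Since $\sin(\pi/K)\ge2/K$ and $K^2\le n$, all these numbers are at least $\nu$.

The product $Q$ vanishes on eigenvalues above $\bar\lambda$. Write any other eigenvalue as $\lambda=\bar\lambda\sin^2\vartheta$ with $0<\vartheta\le\pi/2$. At $\lambda$, the factors from the first list lie in $[0,1]$. By the product formula for $\sin K\vartheta$, the factors from the second list multiply to
$$F=\prod_{j=1}^{K-1}\Big(1-\frac{\sin^2\vartheta}{\sin^2(j\pi/K)}\Big)=\Big(\frac{\sin K\vartheta}{K\sin\vartheta}\Big)^2\ge0.$$
If $K\sin\vartheta\ge2$, then $F\le1/4\le1-\zeta^2$. Otherwise every factor lies in $[0,1]$, and the factor with $j=1$ gives
$$F\le1-\frac{K^2\lambda}{\pi^2\bar\lambda}\le1-\frac{K^4}{480\pi^2n^2}\le1-\zeta^2.\qquad\square$$

**Lemma C.4.** *Let $0<\zeta<1$ and $\beta=(1-\zeta)^2$. Let $Q$ be symmetric with spectrum in $[0,1-\zeta^2]$. Suppose $a_{-1}=a_0$ and*
$$a_{t+1}=Qa_t+\beta(a_t-a_{t-1})+\chi_t,\qquad\|\chi_t\|\le\chi.$$
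*Then $\|a_t\|\le(2t+1)(1-\zeta)^t\|a_0\|+t^2\chi$.*

*Proof.* The matrix $Y=(Q+\beta I)/(2\sqrt\beta)$ has spectrum in $[0,1]$. Let $\mathsf U_t$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$. They satisfy $\|\mathsf U_t(Y)\|\le t+1$. Their three-term recurrence gives
$$a_t=\beta^{t/2}\big(\mathsf U_t(Y)-\sqrt\beta\,\mathsf U_{t-1}(Y)\big)a_0+\sum_{j<t}\beta^{j/2}\mathsf U_j(Y)\chi_{t-1-j}.$$
Taking norms proves the claim. $\square$

### C.3 Convergence of the Three Methods

We first analyze each method for as long as $\max_r\|d_r\|\le R$. We then check that this bound persists.

**Part (a).** By Proposition 4.2, $|1-\|z_i\|^2/3|\le2/3$. Lemma C.2 gives $\|\bar e^{k+1}\|\le\frac23\|\bar e^k\|+n^C\omega$. Since $\bar e^0=e^0$, we obtain $\|e^k\|\le(2/3)^k\|e^0\|+n^C\omega$. The last term is at most $1/n$ when $C_0$ is large.

**Part (b).** Let $V_t$ be the weights at the start of period $t$, with $V_{-1}=V_0=W_0$. A period runs MAC from $V_t$ with the learning rates of Lemma C.3. In its last iteration it also adds $\beta(V_t-V_{t-1})$, where $\beta=(1-\zeta)^2$.

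Each factor $I-\eta_lH$ has norm at most $n^C$, and $\bar e$ is affine in $W$. By Lemma C.2, the vectors $a_t=\bar e(V_t)$ therefore satisfy the recursion of Lemma C.4 with $\chi=n^{CK}\omega$. After $t_*=\lceil C\zeta^{-1}\log n\rceil$ periods,
$$\|e\|\le\tfrac12+t_*^2n^{CK}\omega+n^C\omega\le1$$
when $C_0$ is large. The number of iterations is at most $3Kt_*\le C(n/K)\log n$.

**Part (c).** Take $\eta=s^2/(60\nu n^2)$ and $\zeta=s/(22n)$. By (4), $Q=I-\eta H'$ has spectrum in $[0,1-\zeta^2]$. Repeat the argument of part (b) with periods of length one. This gives $\|e\|\le1$ after $t_*\le C(n/s)\log n$ iterations.

**The range bound.** Suppose $\max_r\|d_r\|\le R$ at all iterates so far. The estimates above then give $\|\bar e\|\le n^C$ at those iterates in parts (a) and (c). In part (b) they give $\|\bar e\|\le n^{CK}$, including inside a period.

By Lemma C.2, each gradient step, including the next one, moves $d_r$ by at most $n^C$ in (a) and (c), and by at most $n^{CK}$ in (b). There are at most $n^C$ steps, and momentum multiplies the contribution of each by at most $t_*\le n^C$. The next iterate therefore has $\max_r\|d_r\|\le n^C$ in (a) and (c), and $\max_r\|d_r\|\le n^{CK}$ in (b). Choose $C_1$ larger than this constant $C$, and then choose $C_0$ large enough for all the requirements on $\omega$. This closes the induction.

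The messages and broadcasts obey bounds of the same form. Clipping at the ranges stated in the theorem thus leaves these runs unchanged. Finally, in part (b) each $d_r$ is a linear combination of at most $n^C$ past sums, with label-independent coefficients of norm at most $n^C$. Hence $L\le n^C$. $\square$
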